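\documentclass{llncs}
\usepackage{amsmath,amssymb,url}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\down}{{\downarrow_{\R}}}
\newcommand{\sy}[1]{\mathsf{#1}}

\title{Saturation with Atom Rewriting:\\ Polynomial Instantiation under Multiset Path Orderings, Primitive Recursion under Lexicographic Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Chevalier and Kourjieh decide ground entailment from a finite set of equality-free clauses by saturating it under a priori ordered resolution, with redundancy certified by a finite atom rewriting system. They leave the complexity open. We determine it for all their atom orderings that are compatible with a path ordering over a total precedence. Under a multiset path ordering, ground entailment from a fixed saturated set is in coNP, and in P for Horn clauses, although a term may have infinitely many smaller terms. If lexicographic status is allowed, it is primitive recursive. These bounds are optimal. We also prove a converse for queries over a finite signature. With auxiliary symbols, a theory has a finite presentation saturated under a path ordering if and only if its ground entailment problem is primitive recursive. It has one saturated under an arbitrary ordering of Chevalier and Kourjieh's kind if and only if that problem is decidable.
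\end{abstract}

\section{Introduction}

Resolution~\cite{robinson} was designed to refute sets of clauses, but a saturation that stops without a refutation is informative too. Basin and Ganzinger~\cite{BG} showed that a ground consequence of a set saturated by ordered resolution has a proof whose terms are bounded, in the ordering, by those of the consequence. If few terms lie below a given term, saturation therefore proves a complexity bound. This argument says nothing in general about path orderings, in which a term may have infinitely many predecessors. Accordingly, the manual of the Saturate system calls the lexicographic path ordering ``in most cases not suitable'' for complexity analysis, and recommends the subterm ordering for polynomial bounds~\cite{saturate}.

Chevalier and Kourjieh~\cite{CK} recovered decidability for a class of orderings that includes the path orderings. They record the comparisons made during saturation in a finite rewriting system on atoms, and search for proofs among the atoms reachable from the query. This set is finite by K\"onig's lemma, which gives no bound on its size. They suggest that bounds on derivation lengths could provide one. The classical such bounds are primitive recursive for the multiset path ordering (MPO)~\cite{hofbauer} and multiply recursive for the lexicographic path ordering (LPO)~\cite{weiermann}.

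We show that the true cost is much lower, and we determine the reach of the method. Throughout, clauses are equality-free, no literals are selected, precedences are total, and saturation is meant in the sense of~\cite{CK}, as made precise in Definition~\ref{def:sat}. The saturated set is finite and fixed, and the input is a ground clause.
\begin{enumerate}
\item Under an MPO, polynomially many ground instances suffice. Ground entailment is in coNP, and in P for Horn sets. Every language of these classes can be expressed in this way.
\item Under any path ordering with status, ground entailment is primitive recursive. Conversely, every theory over a finite signature with primitive recursive ground entailment has a finite presentation saturated under an LPO.
\item Every theory over a finite signature with decidable ground entailment has a finite presentation saturated under some ordering allowed in~\cite{CK}.
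\end{enumerate}
The presentations may use auxiliary symbols and non-Horn clauses. They have the same ground consequences as the theory over its own signature. The upper bounds rest on a fact about path orderings alone: finitely many comparisons, applied at the root and combined with taking subterms, generate polynomially many terms for an MPO and primitive recursively many in general.

\paragraph{Outline of this paper.}
Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:known} recalls earlier criteria. Section~\ref{sec:local} defines saturation and derives locality. Section~\ref{sec:closure} proves the bound on path orderings. Section~\ref{sec:complexity} deduces the upper bounds, proves the converses, and ends with the main theorem. Section~\ref{sec:comp} discusses related work.

\section{Formal setting}\label{sec:setting}

\subsection{Basic notions}

\paragraph{Syntax.}
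Constants are function symbols of arity $0$. There are infinitely many constants and at least one function symbol of positive arity. We write $\Var(e)$ for the set of variables of an expression $e$. A variable has \emph{height} $0$, a constant has height $1$, and any other term has height one more than its highest argument. A clause is a finite set of literals, written $\Gamma\to\Delta$ with the negated atoms in $\Gamma$. It is \emph{Horn} if $|\Delta|\le1$. Interpretations are Herbrand interpretations, that is, truth assignments to ground atoms.

\paragraph{Path orderings.}
Let $\sqsupset$ be a well-founded total ordering of the function symbols, the \emph{precedence}. Give each symbol a \emph{status}, either multiset or lexicographic (from left to right). Write $s\sim t$ if $s$ and $t$ differ only by permutations of the arguments of multiset symbols, and $s\gtrsim t$ if $s>t$ or $s\sim t$. The \emph{path ordering} on ground terms is defined as follows: $s=f(s_1,\dots,s_m)>t=g(t_1,\dots,t_n)$ if
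\begin{enumerate}
\item[(i)] $s_i\gtrsim t$ for some $i$; or
\item[(ii)] $s>t_j$ for all $j$, and either $f\sqsupset g$, or $f=g$ and $(s_1,\dots,s_m)$ is greater than $(t_1,\dots,t_n)$ in the extension of $>$ modulo $\sim$ given by the status of $f$.
\end{enumerate}
It is well known that $\gtrsim$ is a total preorder, that $>$ is well-founded, and that a term is greater than its proper subterms~\cite{dershowitz}. The ordering is an \emph{MPO} if all statuses are multiset and an \emph{LPO} if all are lexicographic.

\paragraph{Atom orderings.}
A strict ordering $\succ$ on atoms is \emph{admissible} if it is well-founded, it is stable under substitutions, and $A\succ B$ implies $\Var(B)\subseteq\Var(A)$. These are the hypotheses of~\cite{CK}. For a ground atom $A$, let $\max(A)$ be a greatest argument of $A$. If $A$ has no argument, $\max(A)$ is a value below all terms. The ordering $\succ$ is \emph{compatible} with $>$ if $\max(A)>\max(B)$ implies $A\succ B$ for all ground atoms. Nothing is assumed about how ties are broken.

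The \emph{canonical} ordering of $>$ puts $A\succ B$ if $\max(A\sigma)>\max(B\sigma)$ for every ground substitution $\sigma$. It is compatible, stable and well-founded. It is also admissible: a variable of $B$ that does not occur in $A$ could be mapped to $\max(A\sigma)$, violating the inequality.

\subsection{Resolution}

\paragraph{A priori ordered resolution.}
We use the rule with factoring built in, as in~\cite{robinson}:
\[
\frac{\Gamma\to\Delta,A_1,\dots,A_m\qquad\qquad B_1,\dots,B_n,\Gamma'\to\Delta'}
{(\Gamma,\Gamma'\to\Delta,\Delta')\alpha}
\]
The premises have disjoint variables, $m,n\ge1$, and $\alpha$ is a most general unifier of all the $A_i$ and $B_j$. Each $A_i$ and each $B_j$ must be maximal in its own premise \emph{before} $\alpha$ is applied, meaning that no atom of that premise is greater. We call $A_1\alpha$ the \emph{resolved atom}. A finite set of clauses has finitely many inferences up to renaming.

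\paragraph{Ground entailment problem.}
For a fixed set $S$ of clauses, the problem is to decide, given a ground clause $C$, whether $S\models C$. Unless a finite signature is specified, $C$ may contain symbols that do not occur in $S$.

\section{Known decidable fragments}\label{sec:known}

\subsection{McAllester and Givan's results}
A Horn set is \emph{subterm local} if its ground Horn consequences have proofs that use only subterms of the consequence and ground terms of the set. For finite sets this gives a polynomial-time decision procedure~\cite{mcallester}. Every polynomial-time predicate on terms is definable by such a set, and locality is undecidable~\cite{GM}.

\subsection{Basin and Ganzinger's results}
A set is \emph{order local} if every ground consequence $C$ follows from ground instances in which each term is at most some term of $C$. In~\cite{BG}, order locality is established by saturation. It yields a complexity bound if the ordering has \emph{finite complexity}, that is, if the terms below a given clause are finitely many and can be enumerated within known bounds.

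\subsection{Chevalier and Kourjieh's result}
In~\cite{CK}, finite complexity is replaced by admissibility, and redundancy is measured by a finite atom rewriting system. Ground entailment from a finite saturated set is then decidable. Neither a complexity bound nor a converse is given.

\section{Locality and saturation}\label{sec:local}

The notions and results of this section are essentially those of~\cite{CK}. We give proofs because our definitions differ slightly. Fix an admissible ordering $\succ$.

\begin{definition}[Atom rewriting]
An \emph{atom rewriting system} $\R$ is a finite set of rules $L\leadsto L'$ between atoms with $L\succ L'$. A set $D$ of ground atoms is \emph{closed} if $L\sigma\in D$ implies $L'\sigma\in D$ for every rule and every $\sigma$. For a ground clause $C$, let $C\down$ be the least closed set containing the atoms of $C$. We write $S\vdash_\R C$ if $C$ follows from the ground instances of $S$ whose atoms all lie in $C\down$.
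\end{definition}

Rewriting of ground atoms is finitely branching and well-founded. So $C\down$ is finite and computable, and $S\vdash_\R C$ is decidable for finite $S$. Let $\R(S)$ consist of the rules $L\leadsto L'$ such that $L\succ L'$ and both atoms occur in one clause of $S$.

\begin{definition}[Saturated set]\label{def:sat}
A finite set $S$ of clauses is \emph{$\R$-saturated} if $\R(S)\subseteq\R$ and $S\vdash_\R E$ for every ground instance $E$ of the conclusion of an inference from $S$. It is \emph{saturated under $\succ$} if it is $\R$-saturated for some $\R$. It is \emph{saturated under a path ordering} if it is saturated under some admissible ordering compatible with that path ordering.
\end{definition}

Given $\R$, one instance of each conclusion is enough to test, namely the one that replaces the variables by distinct new constants.

\begin{proposition}\label{prop:local}
If $S$ is $\R$-saturated and $C$ is a ground clause, then $S\models C$ if and only if $S\vdash_\R C$.
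\end{proposition}
\begin{proof}
One direction is trivial. For the other we adapt the model construction of~\cite{handbook}. Call an assignment to a closed set $D$ \emph{good} if it satisfies every ground instance of $S$ with atoms in $D$. If $S\vdash_\R C$ fails, some good assignment to $C\down$ falsifies $C$. By Zorn's lemma it has a maximal good extension $I$, with domain $D$. It suffices to show that $D$ contains every ground atom.

Otherwise let $A$ be a minimal ground atom outside $D$. Then $D\cup\{A\}$ is closed, and neither value for $A$ gives a good assignment. So there are variable-disjoint copies $C_1,C_2$ of clauses of $S$ and a ground substitution $\sigma$ such that $C_1\sigma$ contains $A$, $C_2\sigma$ contains $\neg A$, and all their other literals are over $D$ and false in $I$.

Every atom $A'$ of $C_i$ with $A'\sigma=A$ is maximal in $C_i$. Indeed, if $B\succ A'$ in $C_i$, then $B\sigma\ne A$, so $B\sigma\in D$, and the rule $B\leadsto A'$ puts $A$ in $D$. Hence the other literals of $C_1\sigma$ and $C_2\sigma$ form a ground instance $E$ of the conclusion of an inference. We have $S\vdash_\R E$ and $E\down\subseteq D$, so $I$ satisfies $E$. This is a contradiction.\qed
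\end{proof}

The next lemma uses the idea of~\cite[Lemma~4]{CK}. It shows that the definition covers the familiar situation in which the ordering is tested after unification and tautologies and subsumed clauses are discarded.

\begin{lemma}\label{lem:usual}
Let $S$ be finite. Suppose that the conclusion of each inference from $S$ is a tautology, or is subsumed by a clause of $S$, or contains an atom greater than or equal to the resolved atom. Then $S$ is saturated under $\succ$.
\end{lemma}
\begin{proof}
Let $\R$ consist of $\R(S)$ and the rules $B\leadsto A$, where $A$ is the resolved atom of an inference and $B\succ A$ occurs in its conclusion. Let $E$ be a ground instance of a conclusion. In the first two cases $E$ has a proof using only its own atoms. In the third, the corresponding instances of both premises have all their atoms in $E\down$.\qed
\end{proof}

\paragraph{Remark.}
Definition~\ref{def:sat} departs from~\cite{CK} in three ways. First, factoring is built in, since the locality proof needs factored premises. Second, an inference is not excused because a premise is redundant in $S$; read literally, that holds for every clause of $S$. Third, we omit a further condition on $\R$ that is not needed. Our results are insensitive to these choices. The upper bounds use only the conclusion of Proposition~\ref{prop:local}, and in the sets built for the converses every inference yields a tautology.

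\section{Finite fragments of a path ordering}\label{sec:closure}

Fix a path ordering $>$. In a rule $L\leadsto L'$ of a compatible ordering, each argument of $L'\sigma$ is bounded by some argument of $L\sigma$, but which one may depend on $\sigma$. For instance, if $f\sqsupset g$, then $P(f(x),f(y))\succ Q(g(x,y))$ in the canonical ordering. We therefore allow several terms on the left of a comparison.

\begin{definition}[Comparisons]
A \emph{valid comparison} is a pair $(M,r)$ of a finite set of terms and a term such that, for every ground substitution $\sigma$, some $l\in M$ satisfies $l\sigma\gtrsim r\sigma$. Let $\E$ be a set of valid comparisons and $K$ a set of ground terms. Then $\Cl_\E(K)$ is the least subterm-closed set $X\supseteq K$ such that $M\sigma\subseteq X$ implies $r\sigma\in X$, for all $(M,r)\in\E$ and all ground $\sigma$.
\end{definition}

We shall bound $\Cl_\E(K)$ for finite $\E$, by induction on the height of the right-hand sides. The induction step goes through the root symbols in decreasing precedence, and shows that their arguments are generated by right-hand sides of smaller height. To see this, we treat the terms already bounded as parameters and make all other variables very large.

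\subsection{Safe steps}

Add a constant $\Omega$ above all symbols in the precedence. A ground term is $\gtrsim\Omega$ if it contains $\Omega$, and is smaller than $\Omega$ otherwise. Terms and substitutions are $\Omega$-free unless stated otherwise.

\begin{lemma}\label{lem:omega}
Let $(M,r)$ be a valid comparison and $\theta$ a ground substitution that may use $\Omega$. Then $l\theta\gtrsim r\theta$ for some $l\in M$.
\end{lemma}
\begin{proof}
Let $U$ be the set of subterms of $M\theta\cup\{r\theta\}$. Choose an $\Omega$-free ground term $w$ greater than every $\Omega$-free member of $U$. Let $u^*$ be $u$ with $\Omega$ replaced by $w$. This map preserves $\sim$.

We show by induction on the sizes of $s,t\in U$ that $s>t$ implies $s^*>t^*$. If $s=\Omega$, then $t$ is $\Omega$-free and $s^*=w>t=t^*$. Let $s\ne\Omega$. Case (i) of the definition carries over by induction. In case (ii), the root of $t$ is at most the root of $s$, so $t\neq\Omega$. Both roots are then unchanged, and this case also carries over by induction.

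If the lemma failed, totality would give $r\theta>l\theta$ for all $l\in M$. Then $(r\theta)^*>(l\theta)^*$ for all $l\in M$, contrary to validity.\qed
\end{proof}

Fix a finite set $\Phi$ of function symbols. A \emph{step} is a triple $(M,r,\sigma)$, where $M$ is any finite set of terms, $r$ is a term built from $\Phi$ and variables, and $\sigma$ is a ground substitution. Its \emph{height} is the height of $r$. For a set $Y$ of variables, $\sigma_Y$ maps the variables of $Y$ to $\Omega$ and agrees with $\sigma$ elsewhere. From now on $K$ and $N$ denote finite subterm-closed sets of ground terms.

\begin{definition}[Safe steps]
The step $(M,r,\sigma)$ is \emph{$N$-safe} if the following holds for every set $Y$ of variables that meets $\Var(r)$ and satisfies $Y\sigma\cap N=\emptyset$: some $l\in M$ satisfies $l\sigma_Y\gtrsim r\sigma_Y$.

Put $X_d^0(N)=N$. Obtain $X_d^{n+1}(N)$ from $X_d^n(N)$ by adding $r\sigma$ for every $N$-safe step $(M,r,\sigma)$ of height at most $d$ with $M\sigma\subseteq X_d^n(N)$. Put $X_d(N)=\bigcup_nX_d^n(N)$.
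\end{definition}

\begin{lemma}\label{lem:stages}
Each $X_d^n(N)$ is subterm-closed, and a step in which $r$ is a variable adds no new term. In particular $X_0(N)=N$, and every term of $X_d(N)\setminus N$ has its root in $\Phi$.
\end{lemma}
\begin{proof}
Assume that $X_d^n(N)$ is subterm-closed, and let $(M,r,\sigma)$ be a step used at the next stage. Let $x\in\Var(r)$. If $x\sigma\notin N$, safety for $Y=\{x\}$ gives an $l\in M$ such that $l\sigma_Y$ contains $\Omega$, so $x$ occurs in $l$. Thus $x\sigma\in X_d^n(N)$ in either case. Every subterm of $r\sigma$ is a subterm of such an $x\sigma$, or is $r'\sigma$ for a subterm $r'$ of $r$. In the latter case $(M,r',\sigma)$ is also $N$-safe, since $r\sigma_Y\gtrsim r'\sigma_Y$.\qed
\end{proof}

\subsection{Lowering the height}

Fix $d\ge1$ and $K$, and write $X=X_d(K)$.

A \emph{prefix} is a tuple $p=(f;u_1,\dots,u_j)$ with $f\in\Phi$ and ground terms $u_i$. If $f$ is lexicographic, $j$ is between $0$ and the arity of $f$. If $f$ is a multiset symbol, $j=0$. Let $t=g(t_1,\dots,t_m)$ be a ground term.
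\begin{itemize}
\item $t$ \emph{extends} $p$ if $g=f$ and $t_i\sim u_i$ for all $i\le j$.
\item $t$ \emph{exceeds} $p$ if $g\sqsupset f$, or if for some $i\le j$ it extends $(f;u_1,\dots,u_{i-1})$ and $t_i>u_i$.
\item $N$ \emph{covers} $t$ if $t_1,\dots,t_m\in N$.
\end{itemize}

\begin{definition}[Ready sets]
A set $N\supseteq K$ is \emph{ready} for $p=(f;u_1,\dots,u_j)$ if
\begin{enumerate}
\item[(R1)] $N$ covers every term of $X$ that exceeds $p$; and
\item[(R2)] for $1\le i\le j$, $N$ contains the $i$-th argument of every term of $X$ that extends $(f;u_1,\dots,u_{i-1})$.
\end{enumerate}
\end{definition}

A ready set remains ready when it is enlarged. The \emph{open positions} of $p$ are all argument positions of $f$ if $f$ is a multiset symbol. If $f$ is lexicographic, the only open position is $j+1$, provided it exists.

\begin{lemma}\label{lem:key}
Let $N$ be ready for $p$, and let $t\in X$ extend $p$. Then the arguments of $t$ at the open positions of $p$ belong to $X_{d-1}(N)$.
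\end{lemma}
\begin{proof}
Let $p=(f;u_1,\dots,u_j)$. We use induction on the least $n$ with $t\in X_d^n(K)$. If $n=0$, the arguments of $t$ lie in $K\subseteq N$. Otherwise $t=r\sigma$ for a $K$-safe step $(M,r,\sigma)$ of height at most $d$ with $M\sigma\subseteq X_d^{n-1}(K)$. By Lemma~\ref{lem:stages}, $r$ has the form $f(r_1,\dots,r_k)$.

Consider the non-variable subterms $l$ of members of $M$ such that $l\sigma$ extends $p$. Let $M'$ be the set of their arguments at the open positions. Each such $l\sigma$ lies in $X_d^{n-1}(K)$, so $M'\sigma\subseteq X_{d-1}(N)$ by induction. Let $q$ be an open position. The step $(M',r_q,\sigma)$ has height at most $d-1$, so it suffices to show that it is $N$-safe.

Let $Y$ meet $\Var(r_q)$, with $Y\sigma\cap N=\emptyset$, and put $\theta=\sigma_Y$. Since $K\subseteq N$ and the original step is $K$-safe, some member $l$ of $M$ satisfies $l\theta\gtrsim r\theta$. Among all subterms of members of $M$ with this property, choose $l$ of least size. As $\Omega$ is a proper subterm of $r\theta$, we have $l\theta>\Omega$. Hence $l$ contains a variable of $Y$ and is not itself a variable. Write $l=g(l_1,\dots,l_m)$.

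\smallskip\noindent\textbf{Claim 1.} \emph{The term $l\sigma$ does not exceed $p$. Moreover $g=f$, and $(l_1\theta,\dots,l_k\theta)$ is greater than or equivalent to $(r_1\theta,\dots,r_k\theta)$ for the status of $f$.}

Some $l_i\sigma$ has a subterm in $Y\sigma$, hence outside $N$. Since $N$ is subterm-closed, it does not cover $l\sigma$. But $l\sigma\in X$, so by (R1) it does not exceed $p$. In particular $g\sqsupset f$ is false. By minimality of $l$, no argument of $l\theta$ is $\gtrsim r\theta$. So either $l\theta\sim r\theta$, or $l\theta>r\theta$ by case (ii). Both give the claim.

\smallskip
Suppose that $f$ is a multiset symbol. Then $l\sigma$ extends $p=(f)$, so all $l_i$ belong to $M'$. The multiset comparison gives an $i$ with $l_i\theta\gtrsim r_q\theta$, as required. Suppose now that $f$ is lexicographic, so that $q=j+1$.

\smallskip\noindent\textbf{Claim 2.} \emph{For all $i\le j$ we have $l_i\theta=l_i\sigma\sim u_i\sim r_i\sigma=r_i\theta$.}

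Assume this for the indices below $i$. Both $l\sigma$ and $r\sigma$ are in $X$ and extend $(f;u_1,\dots,u_{i-1})$. By (R2), $l_i\sigma$ and $r_i\sigma$ lie in $N$. So neither $l_i$ nor $r_i$ contains a variable of $Y$, which gives the two equalities. The lexicographic comparison of Claim~1 now gives $l_i\sigma\gtrsim r_i\sigma\sim u_i$. The inequality is not strict, since $l\sigma$ does not exceed $p$. This proves the claim.

\smallskip
By Claim~2, $l\sigma$ extends $p$, so $l_{j+1}\in M'$. The first $j$ arguments of $l\theta$ and $r\theta$ are equivalent, so Claim~1 gives $l_{j+1}\theta\gtrsim r_{j+1}\theta$.\qed
\end{proof}

Call $b:\mathbb N\to\mathbb N$ a \emph{bound} if it is primitive recursive and nondecreasing, and $b(n)\ge n$ for all $n$. We write $b^{(m)}$ for its $m$-th iterate.

\begin{lemma}\label{lem:cover}
Let $b$ be a bound with $|X_{d-1}(N)|\le b(|N|)$ for all $N$. There are bounds $c_{f,j}$, depending only on $b$, $f$ and $j$, with the following property. Every $N$ that is ready for $p=(f;u_1,\dots,u_j)$ has a subterm-closed superset of size at most $c_{f,j}(|N|)$ that covers all terms of $X$ extending $p$. For a multiset symbol one can take $c_{f,0}=b$.
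\end{lemma}
\begin{proof}
For a multiset symbol, take $X_{d-1}(N)$ and apply Lemma~\ref{lem:key}. Let $f$ be lexicographic of arity $k$. We use downward induction on $j$. For $j=k$, the set $N$ itself suffices by (R2).

Let $j<k$ and $N_1=X_{d-1}(N)$. By Lemma~\ref{lem:key}, $N_1$ contains the $(j+1)$-th argument of every term of $X$ extending $p$. Let $v_1>\dots>v_m$ represent the $\sim$-classes of these arguments, so that $m\le b(|N|)$. Put $p_i=(f;u_1,\dots,u_j,v_i)$.

Suppose that $N_i\supseteq N_1$ covers all terms of $X$ extending one of $p_1,\dots,p_{i-1}$. A term of $X$ that exceeds $p_i$ either exceeds $p$ or extends one of these prefixes. So $N_i$ satisfies (R1) for $p_i$. It satisfies (R2) because it contains $N$ and $N_1$. By induction there is $N_{i+1}\supseteq N_i$, of size at most $c_{f,j+1}(|N_i|)$, that also covers the terms of $X$ extending $p_i$. The set $N_{m+1}$ is as required, and we can take
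\[
c_{f,j}(n)=c_{f,j+1}^{(b(n))}\bigl(b(n)\bigr).
\]
This function is again a bound.\qed
\end{proof}

\begin{proposition}\label{prop:closure}
For every finite set $\E$ of valid comparisons there is a primitive recursive function $b$ such that $|\Cl_\E(K)|\le b(|K|)$ for every finite subterm-closed set $K$. If $>$ is an MPO, then $b$ can be taken to be a polynomial.
\end{proposition}
\begin{proof}
Let $\Phi$ consist of the symbols $f_1\sqsupset\dots\sqsupset f_e$ of the right-hand sides of $\E$, and let $a$ bound their arities. By Lemma~\ref{lem:omega}, every step $(M,r,\sigma)$ with $(M,r)\in\E$ is $K$-safe. So $\Cl_\E(K)\subseteq X_d(K)$ when $d$ bounds the heights of the right-hand sides. We construct bounds $b_d$ with $|X_d(K)|\le b_d(|K|)$ for all $K$, starting from $b_0(n)=n$.

Let $d\ge1$ and $X=X_d(K)$, and take the $c_{f,j}$ of Lemma~\ref{lem:cover} for $b_{d-1}$. The terms of $X$ with root outside $\Phi$ lie in $K$ and are covered by $K$. So $K$ is ready for $(f_1)$. Lemma~\ref{lem:cover} gives a superset that also covers the terms of $X$ with root $f_1$, and is therefore ready for $(f_2)$. After $e$ applications we have a set $N$ that covers all of $X$. Every term of $X\setminus K$ consists of a symbol of $\Phi$ applied to members of $N$. Hence we can take
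\[
b_d(n)=n+e\,\bigl(1+(c_{f_e,0}\circ\dots\circ c_{f_1,0})(n)\bigr)^a .
\]
For an MPO every $c_{f_i,0}$ is $b_{d-1}$, so $b_d$ is a polynomial by induction.\qed
\end{proof}

\section{Complexity of the ground entailment problem}\label{sec:complexity}

\subsection{Upper bounds}

\begin{proposition}\label{prop:upper}
If $S$ is saturated under a path ordering, its ground entailment problem is primitive recursive. If the ordering is an MPO, the problem is in coNP, and it is in P when $S$ is Horn.
\end{proposition}
\begin{proof}
Let $S$ be $\R$-saturated for a compatible admissible $\succ$. For each rule $L\leadsto L'$ and each argument $r$ of $L'$, put $(M,r)$ in $\E$, where $M$ is the set of arguments of $L$. This comparison is valid. Otherwise $\max(L'\sigma)>\max(L\sigma)$ for some ground $\sigma$, and compatibility gives $L'\sigma\succ L\sigma$, whereas stability gives $L\sigma\succ L'\sigma$.

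Let $C$ be a ground clause of size $n$, and let $K$ be the set of its terms and their subterms. All arguments of atoms of $C\down$ lie in $\Cl_\E(K)$, which has at most $b(n)$ elements by Proposition~\ref{prop:closure}. Each such atom occurs in $C$ or has a predicate of $\R$. So the size of $C\down$ is polynomial in $n+b(n)$. If equal subterms are shared, $C\down$ can be computed by matching in time polynomial in $n+b(n)$. The ordering is not consulted.

A clause of $S$ with $k$ atoms has at most $|C\down|^k$ ground instances over $C\down$, and these are also found by matching. By Proposition~\ref{prop:local}, $S\models C$ if and only if these instances and the unit clauses negating $C$ are propositionally unsatisfiable. If $S$ is Horn, all these clauses are Horn, and the test takes polynomial time.\qed
\end{proof}

The same bounds hold if atoms are compared by the usual path ordering on terms with variables, with predicates treated as function symbols. One then applies Proposition~\ref{prop:closure} to the comparisons $(\{L\},L')$.

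\begin{example}
The following Horn clauses describe an intruder who can pair, project, encrypt and decrypt, and who can distribute an outermost encryption over a pair. The last line stands for two clauses.
\begin{gather*}
I(x),I(y)\to I(\langle x,y\rangle)\qquad I(\langle x,y\rangle)\to I(x)\qquad I(\langle x,y\rangle)\to I(y)\\
I(x),I(k)\to I(\{x\}_k)\qquad I(\{x\}_k),I(k)\to I(x)\\
I(\{\langle x,y\rangle\}_k)\leftrightarrow I(\langle\{x\}_k,\{y\}_k\rangle)
\end{gather*}
The consequence $I(\{\langle a,b\rangle\}_c)\to I(\{a\}_c)$ shows that the set is not subterm local. Take the canonical ordering of an MPO with encryption above pairing. Only two conclusions are not tautologies. They say that, given $I(k)$, each of $I(\langle x,y\rangle)$ and $I(\langle\{x\}_k,\{y\}_k\rangle)$ implies the other. Both have proofs whose other atoms are $I(t)$ for the components $t$ of these pairs. So the set is $\R(S)$-saturated, and its ground entailment problem is in P.
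\end{example}

\subsection{Optimality for multiset path orderings}

We encode a word $w=i_1\cdots i_n\in\{0,1\}^*$ as $\bar w=a_{i_1}(\cdots a_{i_n}(a_2(\sy e))\cdots)$, where $\sy e$ is a constant and $a_2$ marks the end. The guards in the next proof are a variant of the ``mentioned'' predicate of~\cite{GM}.

\begin{proposition}\label{prop:mpo}
For every language $W\subseteq\{0,1\}^*$ in coNP there is a set $S$, saturated under an MPO, such that $w\in W$ if and only if $S\models\neg H(\sy{top}(\bar w))$. If $W$ is in P, then $S$ can be taken Horn.
\end{proposition}
\begin{proof}
Call the $n+2$ subterms of $\bar w$ \emph{positions}. The \emph{facts} of $w$ are $\mathit{First}(\bar w)$, $\mathit{Last}(\sy e)$, and $\mathit{Next}(a_i(t),t)$ and $\mathit{Letter}_i(a_i(t))$ for each position $a_i(t)$.

Take a Turing machine for the complement of $W$, with two choices per step, all of whose runs halt in fewer than $(n+2)^k$ steps. We use its standard encoding by clauses without function symbols or constants (see~\cite{DEGV}). Times and cells are $k$-tuples of positions. Definite clauses derive from the facts the successor and order relations on tuples and the initial configuration. Further definite clauses derive the configuration after time $\vec t$ from the configuration at time $\vec t$ and a premise $\mathit{Choice}_0(\vec t)$ or $\mathit{Choice}_1(\vec t)$. One clause states $\mathit{Choice}_0(\vec x)\vee\mathit{Choice}_1(\vec x)$, and a negative clause forbids the rejecting state. Call this set $S_0$. The facts and the instances of $S_0$ over the positions are satisfiable exactly when some run accepts, that is, when $w\notin W$. For a deterministic machine the choices are omitted and $S_0$ is Horn.

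Let $\vec x=x_1,\dots,x_m$ include all variables of $S_0$, and write $G[\vec t\,]$ for $G(\sy{tup}(\vec t\,))$. Let $S$ consist of the following clauses, for all $i$ and $j$:
\begin{align*}
H(\sy{top}(x))&\to G[x,\dots,x] & H(\sy{top}(x))&\to\mathit{First}(x)\\
G[\dots,a_i(x_j),\dots]&\to G[\dots,x_j,\dots] & G[\sy e,x_2,\dots]&\to\mathit{Last}(\sy e)\\
G[a_i(x_1),x_2,\dots]&\to\mathit{Next}(a_i(x_1),x_1) & G[a_i(x_1),x_2,\dots]&\to\mathit{Letter}_i(a_i(x_1))
\end{align*}
together with $G[\vec x],\Gamma\to\Delta$ for each clause $\Gamma\to\Delta$ of $S_0$. In the canonical ordering of an MPO with $\sy{top}\sqsupset\sy{tup}$, the first atom of each clause is greater than all the others. No positive literal is maximal, so there is no inference and $S$ is saturated.

From $S$ and $H(\sy{top}(\bar w))$ follow the facts and the instances of $S_0$ over the positions. Conversely, take a model of these facts and instances. Make $H(\sy{top}(\bar w))$ true, make $G[\vec t\,]$ true for tuples of positions, and make all other $H$- and $G$-atoms false. This gives a model of $S$ and $H(\sy{top}(\bar w))$.\qed
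\end{proof}

\subsection{Saturated presentations}

Let $\Sigma$ be a finite signature that has a constant and whose predicates have positive arity. (A propositional symbol can be written $P(c)$.) A \emph{theory} over $\Sigma$ is any set $T$ of ground $\Sigma$-clauses, for instance the ground $\Sigma$-instances of some axioms. Its ground entailment problem takes ground $\Sigma$-clauses as inputs.

\begin{definition}[Presentation]
A set $S$ of clauses, possibly with symbols outside $\Sigma$, \emph{presents} $T$ if, for every ground $\Sigma$-clause $C$, we have $S\models C$ if and only if $T\models C$.
\end{definition}

Our presentations consist of recursive definitions, which compute a model of $T$ from an unconstrained sequence of bits. A \emph{definition system} for an admissible $\succ$ is a finite set of equivalences $L\leftrightarrow\varphi$. The \emph{head} $L$ is an atom, and the \emph{body} $\varphi$ is a Boolean combination of atoms smaller than $L$. Heads of different equivalences must not be unifiable, even after renaming. For each truth assignment $\beta$ to the atoms of $\varphi$, we form the clause saying that, if these atoms have the values $\beta$, then $L$ has the value $\varphi(\beta)$.

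\begin{lemma}\label{lem:def}
The clauses of a definition system are saturated under $\succ$. Every assignment to the ground atoms that are not instances of heads extends to a unique model of these clauses.
\end{lemma}
\begin{proof}
The head is the only maximal atom of each clause. So an inference involves two clauses of the same equivalence, for assignments $\beta\ne\beta'$. All their variables occur in the head, so the unifier identifies the two copies of each variable. An atom on which $\beta$ and $\beta'$ differ then occurs with both signs in the conclusion, and Lemma~\ref{lem:usual} applies. The second statement follows by well-founded recursion, since a ground atom matches at most one head and the match determines the instance of the body.\qed
\end{proof}

\begin{proposition}\label{prop:present}
Let $T$ be a theory over $\Sigma$.
\begin{enumerate}
\item If its ground entailment problem is primitive recursive, $T$ has a finite presentation saturated under an LPO.
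\item If that problem is decidable, $T$ has a finite presentation saturated under an admissible ordering.
\end{enumerate}
In both cases, if $T$ has exactly one model over $\Sigma$, the presentation can be taken Horn.
\end{proposition}
\begin{proof}
If $T$ is unsatisfiable, take the empty clause. Assume that $T$ is satisfiable.

\smallskip\noindent\emph{Codes.}
For a large enough radix $\rho$, assign distinct digits $\nu(\cdot)\in\{1,\dots,\rho-1\}$ to the function symbols of $\Sigma$ and to the tuples $(P,f_1,\dots,f_k)$, where $P$ is a $k$-ary predicate and the $f_i$ are function symbols of $\Sigma$. The \emph{code} of a ground $\Sigma$-atom $P(f_1(\vec t_1),\dots,f_k(\vec t_k))$ is a number in radix $\rho$. Its first digit is $\nu(P,f_1,\dots,f_k)$, and the remaining digits are those of the symbols of $\vec t_1,\dots,\vec t_k$ in prefix order. Distinct atoms have distinct codes.

\smallskip\noindent\emph{Models from bits.}
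For $\gamma:\mathbb N\to\{0,1\}$, define an assignment $I_\gamma$ to the ground $\Sigma$-atoms in increasing order of codes. The atom with code $n$ receives the value $\gamma(n)$ if this is consistent with $T$ and the values already chosen, and the opposite value otherwise. Consistency with $T$ is preserved at each stage, so $I_\gamma$ is a model of $T$. Every model of $T$ is some $I_\gamma$: let $\gamma$ list its values.

Each consistency test is the negation of one entailment query. So the value of the atom with code $n$ is a computable function of $n$ and $\gamma(0),\dots,\gamma(n)$, and in case~1 it is primitive recursive. Let $\mathcal M$ be a register machine that, on input $n$, reads these bits and accepts exactly when $n$ codes an atom true in $I_\gamma$. Its instructions increment a register, test and decrement a register, branch on the value of $\gamma$ at a register, accept, or reject. It halts after at most $h(n)$ instructions, where $h$ is independent of $\gamma$. The function $h$ can be taken computable, and primitive recursive in case~1.

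\smallskip\noindent\emph{Reading an atom.}
All symbols introduced from now on are outside $\Sigma$. There are two unary predicates $V$ and $O$. We write $\underline n$ for $\sy s^n(0)$, square brackets for lists built from $\sy{cons}$ and $\sy{nil}$, and $l\Rightarrow r$ for the equivalence $V(l)\leftrightarrow V(r)$ with head $V(l)$. For each tuple $(P,f_1,\dots,f_k)$ take, with distinct variables,
\begin{equation}\label{eq:entry}
P(f_1(\vec x_1),\dots,f_k(\vec x_k))\leftrightarrow
V\bigl(\sy{rd}([\vec x_1,\dots,\vec x_k],0,\underline{\nu(P,f_1,\dots,f_k)})\bigr).
\end{equation}
Add the following, where $f$ ranges over the function symbols of $\Sigma$:
\begin{align}
\sy{rd}(z,\sy s(x),y)&\Rightarrow\sy{rd}(z,x,\sy s^\rho(y))\notag\\
\sy{rd}(\sy{cons}(f(x_1,\dots,x_m),z),0,y)&\Rightarrow
\sy{rd}(\sy{cons}(x_1,\cdots\sy{cons}(x_m,z)\cdots),y,\underline{\nu(f)})\label{eq:push}\\
\sy{rd}(\sy{nil},0,y)&\Rightarrow\sy{start}(y).\notag
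\end{align}
Reading $f$ changes the accumulated number from $y$ to $\rho y+\nu(f)$. So the atom with code $n$ is equivalent to $V(\sy{start}(\underline n))$.

\smallskip\noindent\emph{Running the machine.}
The term $\sy{run}(z,q,\vec x)$ represents $\mathcal M$ at instruction $q$, with registers $\vec x$ and a clock $z$. Instructions are constants, and $q_0$ is the first one. An increment of register $i$ gives the first equivalence below, and a test gives the other two:
\begin{align*}
\sy{run}(\sy s(z),q,\dots,x_i,\dots)&\Rightarrow\sy{run}(z,q',\dots,\sy s(x_i),\dots)\\
\sy{run}(\sy s(z),q,\dots,0,\dots)&\Rightarrow\sy{run}(z,q',\dots,0,\dots)\\
\sy{run}(\sy s(z),q,\dots,\sy s(x_i),\dots)&\Rightarrow\sy{run}(z,q'',\dots,x_i,\dots).
\end{align*}
For the other instructions the head is $V(\sy{run}(\sy s(z),q,\vec x))$. The body is true for acceptance and false for rejection. For a branch on $\gamma$ it is
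\[
\bigl(O(x_i)\wedge V(\sy{run}(z,q',\vec x))\bigr)\vee\bigl(\neg O(x_i)\wedge V(\sy{run}(z,q'',\vec x))\bigr).
\]

It remains to add equivalences that lead from $\sy{start}(\underline n)$ to $\sy{run}(\underline m,q_0,\underline n,\vec0)$ for some $m\ge h(n)$, in such a way that the whole is a definition system. Suppose this is done, and let $S$ be its set of clauses. In any model of $S$, the ground $\Sigma$-atoms take the values $I_\gamma$, where $\gamma(n)$ is the value of $O(\underline n)$. By Lemma~\ref{lem:def}, every $\gamma$ occurs and $S$ is saturated. So the restrictions to $\Sigma$ of the models of $S$ are exactly the models of $T$, and $S$ presents $T$. If $T$ has only one model, $\mathcal M$ need not read $\gamma$. Every body is then an atom or a truth value, so $S$ is Horn.

\smallskip\noindent\emph{The clock in case 1.}
Let $F_0(z)=z+1$ and $F_{i+1}(z)=F_i^{(z)}(z)$. Every primitive recursive function is eventually dominated by some $F_k$ (see~\cite{SW}). Choose $k\ge1$ and $\kappa$ with $h(n)\le F_k(n+\kappa)$ for all $n$. Add the following, with $1\le i\le k$. The first $k+1$ arguments of $\sy{clk}$ are counters indexed $k,\dots,0$.
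\begin{align*}
\sy{start}(y)&\Rightarrow\sy{clk}(\underline1,\vec0,\sy s^\kappa(y),y)\\
\sy{clk}(x_k,\dots,x_1,\sy s(x_0),z,y)&\Rightarrow\sy{clk}(x_k,\dots,x_1,x_0,\sy s(z),y)\\
\sy{clk}(x_k,\dots,x_{i+1},\sy s(x_i),0,\vec0,z,y)&\Rightarrow\sy{clk}(x_k,\dots,x_{i+1},x_i,z,\vec0,z,y)\\
\sy{clk}(\vec0,z,y)&\Rightarrow\sy{run}(z,q_0,y,\vec0).
\end{align*}
On numerals, the two middle lines preserve $F_k^{(x_k)}(\cdots F_0^{(x_0)}(z)\cdots)$ and decrease the counters lexicographically. So the machine starts with clock $F_k(n+\kappa)$.

Take an LPO in which the function symbols of $\Sigma$ are above $\sy{rd}\sqsupset\sy{start}\sqsupset\sy{clk}\sqsupset\sy{run}$, and the other auxiliary symbols are below these. In every ground instance of a line $l\Rightarrow r$ we have $l>r$. Indeed, either the root decreases or the first changed argument decreases. Every argument of $r$ is built from proper subterms of $l$ by symbols below the root of $l$, so it is smaller than $l$. For~\eqref{eq:push}, the decrease of the first argument follows by downward induction on $i$ from $f(x_1,\dots,x_m)>x_i$.

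The arguments of the atoms in the body of a branch are smaller than the argument of its head for the same reasons. In a ground instance of~\eqref{eq:entry}, a greatest argument of the head is greater than the values of all the variables, and its root is above all auxiliary symbols. It is therefore greater than the argument of $V$. The heads are pairwise non-unifiable, so we have a definition system for the canonical ordering.

\smallskip\noindent\emph{The clock in case 2.}
Well-foundedness concerns all terms, including those that no intended computation reaches. So we need a machine that halts from every configuration. Such machines go back to Davis~\cite{davis}; we obtain one by restarting with a growing budget. Let $\mathcal N$ be a register machine without oracle, with first instruction $p_0$, that halts on every input $n$ but only after at least $h(n)$ steps. Replace the equivalences for the clock by
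\begin{align*}
\sy{start}(y)&\Rightarrow\sy{try}(y,0,0,p_0,y,\vec0)\\
\sy{try}(y,v,0,u,\vec x)&\Rightarrow\sy{try}(y,\sy s(v),\sy s(v),p_0,y,\vec0)\tag{restart}\\
\sy{try}(y,v,\sy s(z),\sy{halt},\vec x)&\Rightarrow\sy{run}(v,q_0,y,\vec0),
\end{align*}
where $u$ and $v$ are variables. Translate the increments and tests of $\mathcal N$ as we did for $\mathcal M$, with $\sy{try}(y,v,\dots)$ in place of $\sy{run}(\dots)$. Starting from $\sy{start}(\underline n)$, the budget $v$ grows until $\mathcal N$ halts within it. At that point $v\ge h(n)$.

Let $A\succ B$ if $B$ is obtained from $A$ by one or more steps, each leading from an instance of a head to an atom of the corresponding instance of its body. This relation is transitive and stable, and it introduces no variables. It remains to prove that it is well-founded.

An infinite sequence of steps can be instantiated to a ground one. Put $\sy{try}$ in the place of $\sy{clk}$ in the above precedence. Every step other than a restart then decreases $\max(A)$, so there are infinitely many restarts. A sequence that leaves $\sy{try}$ never returns to it, so they all have the same first argument $y$. Let $n$ be the number of leading symbols $\sy s$ in $y$. After the $j$-th restart, the clock has at least $j$ leading symbols $\sy s$. Read each register as its number of leading symbols $\sy s$. Until the next restart, the steps then follow the computation of $\mathcal N$ on $n$, since a zero branch is taken only on $0$ and a nonzero branch only on a term $\sy s(t)$. Once $j$ exceeds the running time of $\mathcal N$ on $n$, the clock cannot reach $0$ and no further restart occurs. This is a contradiction.\qed
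\end{proof}

\subsection{Main result}

Propositions~\ref{prop:local}, \ref{prop:upper}, \ref{prop:mpo} and~\ref{prop:present} together give the following theorem.

\begin{theorem}\label{thm:main}
Let saturation be as in Definition~\ref{def:sat}, and let path orderings have well-founded total precedences.
\begin{enumerate}
\item The ground entailment problem of a finite set saturated under an MPO is in coNP, and in P if the set is Horn. It is coNP-complete for some such set, and P-complete for some such Horn set.
\item The ground entailment problem of a finite set saturated under a path ordering is primitive recursive. A theory over a finite signature has a finite presentation saturated under a path ordering if and only if its ground entailment problem is primitive recursive. An LPO then suffices.
\item A theory over a finite signature has a finite presentation saturated under an admissible ordering if and only if its ground entailment problem is decidable.
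\end{enumerate}
\end{theorem}

\begin{corollary}
Some theory has a finite Horn presentation saturated under an LPO, but no finite presentation saturated under an MPO. Some theory has a finite Horn presentation saturated under an admissible ordering, but no finite presentation saturated under a path ordering.
\end{corollary}
\begin{proof}
For $U\subseteq\mathbb N$, take the unit clauses $P(f^n(c))$ for $n\in U$ and $\neg P(f^n(c))$ for $n\notin U$. This theory has exactly one model. For the first statement, let $U$ be primitive recursive but not decidable in time $2^{n^{O(1)}}$. For the second, let $U$ be decidable but not primitive recursive.\qed
\end{proof}

\section{Comparison with existing works}\label{sec:comp}

Proposition~\ref{prop:closure} also supplies orderings for the method of Basin and Ganzinger. Take finitely many pairs $(l,r)$ whose ground instances all decrease in one MPO. Together with the subterm relation, these instances generate an ordering in which only polynomially many terms lie below a given clause. The MPO itself cannot be used in this way. The next proposition shows that Theorem~\ref{thm:main} depends on the finite rewriting system of~\cite{CK}, and does not follow from order locality.

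\begin{proposition}
Some finite Horn set is order local for an MPO and has an undecidable ground entailment problem.
\end{proposition}
\begin{proof}
Encoding a universal register machine gives a finite set $S_0$ of definite clauses, over $0$ and $\sy s$, whose ground atomic consequences are undecidable. Let the signature consist of $\sy s$, the constants, and a unary $f$ above all of these. In each clause, replace every atom $P(\vec t\,)$ by $P(f(z),\vec t\,)$, with one new variable $z$, and add a premise $\mathit{Low}(x)$ for each old variable $x$. Add the clauses $\mathit{Low}(0)$, $\mathit{Low}(\sy s(x))\leftrightarrow\mathit{Low}(x)$ and $\neg\mathit{Low}(f(x))$. For numerals $\vec t$, the resulting set $S$ entails $P(f(0),\vec t\,)$ exactly when $S_0$ entails $P(\vec t\,)$.

Let $m$ be the greatest term of a ground clause $C$, and let $D$ be the set of ground atoms with all arguments at most $m$. (If $C$ has no term, locality is trivial, as $S$ is satisfiable.) Take an assignment to $D$ that falsifies $C$ and satisfies the instances of $S$ over $D$. Extend $\mathit{Low}$ according to its clauses, and make all other atoms outside $D$ true. No term containing $f$ satisfies $\mathit{Low}$. Consider an instance of a translated clause whose $\mathit{Low}$ premises are true. Its greatest term is the instance of $f(z)$. So either all its atoms are in $D$, or its positive atom is outside $D$. In both cases it is true. Thus $S\not\models C$, and $S$ is order local.\qed
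\end{proof}

The bounds of Hofbauer~\cite{hofbauer} and Weiermann~\cite{weiermann} are optimal for rewriting at arbitrary positions. Atom rules apply only at the root, and Proposition~\ref{prop:closure} shows what this restriction is worth. A decreasing derivation never repeats a term, so the lengths of root derivations drop from primitive recursive to polynomial for the MPO, and from multiply recursive to primitive recursive for the LPO.

The principle that a finite system uses only a bounded part of a path ordering is due to earlier work, notably Buchholz~\cite{buchholz}, and our induction on height is in that spirit. Our comparisons, however, are non-strict, have several terms on the left, and are only assumed to hold on ground instances. They need not have a syntactic derivation to induct on, and safe steps replace it. Polynomial and primitive recursive bounds have also been obtained by restricting the path orderings~\cite{AM,eguchi}, or by combining them with quasi-interpretations~\cite{BMM}. Here the ordering is unrestricted and no interpretation is needed.

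Proposition~\ref{prop:mpo} is an adaptation of standard encodings and of~\cite{GM}; the new part of Theorem~\ref{thm:main}(1) is the upper bound. The representation theorem of~\cite{GM} concerns predicates on terms. Proposition~\ref{prop:present} represents a whole entailment relation over a finite signature, including hypotheses and disjunctions.

\section{Conclusion}

For saturation with a finite atom rewriting system, the kind of path ordering determines the worst-case complexity of ground entailment. A successful saturation of a Horn set under an MPO certifies polynomial time. Over finite signatures and with auxiliary symbols, LPOs capture exactly the primitive recursive entailment relations, and admissible orderings capture exactly the decidable ones.

Several questions remain. The degree of our polynomial depends on the rewriting system, and we have not tried to optimize it. We have not treated Knuth--Bendix orderings. Finally, our presentations use non-Horn clauses when the theory has several models, and we do not know whether every decidable Horn theory has a finite saturated Horn presentation.

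\end{document}
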